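# On the quadratic convergence of an inexact Newton-like method at transversal solutions of periodic equations with a nondifferentiable principal part

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 49M15, 65J15, 35R35

**Keywords:** Nondifferentiable operator; Inexact Newton method; Smale's α-theory; Norm gap; Singular integral equation

**Abstract.** We study periodic equations $v+\mathcal Kg(v)=f$, where $\mathcal K$ is an even singular integral operator of order zero. The data are analytic, except that $g$ contains a Lipschitz function $\rho$ of one scalar quantity $\zeta(v)$. The nondifferentiable term is not compact and need not be semismooth. We introduce an inexact Newton-like method that moves the level sets of $\zeta(v)$. If $\rho$ is analytic near the critical values of $\zeta(v)$, the equation becomes analytic in the new unknowns and Smale's α-test applies. Away from those values, only the Lipschitz norm of $\rho$ enters the analytic bounds. We prove local quadratic convergence at every solution that is transversal (a condition including smoothness along the level sets) and whose linearization is invertible on $L^2$. Applications include quasilinear equations with Lipschitz material laws and Bellman equations with two diffusion matrices.

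## 1. Introduction

In what follows, $\mathbb T=\mathbb R^m/(2\pi\mathbb Z)^m$ with $m\ge1$, and $B(X)$ denotes the bounded linear operators on a Banach space $X$. Spaces of scalar, vector and matrix functions on $\mathbb T$ are denoted by the same symbols.

Newton's method for an equation $F(x)=0$ has two classical semilocal theories: that of Kantorovich [1], and Smale's α-theory [2] for analytic $F$, extended by Wang [3]. Dembo et al. [4] allowed a residual in the Newton equation. Shen and Li [5] proved an α-theorem when this residual is quadratically small.

Singh [6] sought the same theory for

$$F(x)+G(x)=0,\tag{1}$$

where $G$ is only Lipschitz and only $F$ is linearized. His example is a Fredholm equation containing the local term $|x(s)|$, and [6, Theorem 4.6] states the estimate $\|x_{n+1}-x_n\|\le\theta^{2^{n-1}}\|x_n-x_{n-1}\|$. This estimate does not hold for that iteration. Take $F(x)=x-\beta$ and $G(x)=K|x|$ on $\mathbb R$, with $0<K<1$, small $\beta>0$ and $x_0=0$. The hypotheses hold, but successive steps have length ratio exactly $K$. It remains to ask whether such equations admit an α-theory for some other Newton-like iteration.

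Semismooth Newton methods [7,8] do not settle this. They need a semismooth nonlinearity and a *norm gap*: the superposition operator is semismooth from $L^q$ to $L^p$ only for $q>p$, and a smoothing operator must recover the loss. The recent treatment of the signum function under a transversality condition [9] also uses smoothing. No smoothing is available when the nondifferentiability is in the principal part. In elastoplasticity, superlinear convergence in function space has been obtained under additional integrability assumptions [10] or after regularization [11]. The same gap appears for Bellman equations [12]. The quadratic convergence results of [13] for fully nonlinear parabolic equations linearize the nonlinearity itself.

In this paper we consider

$$v+\mathcal Kg(v)=f,\qquad v:\mathbb T\to\mathbb R^N,\tag{2}$$

under the following standing conditions.

**(C1)** $\mathcal K=k(D)+\mathcal C$. Here $k$ is an even polynomial on $\mathbb R^m$ with values in $\mathbb R^{N\times N'}$. The operator $k(D)$ annihilates constants and multiplies the Fourier coefficient of index $\ell\ne0$ by $k(\ell/|\ell|)$. The integral operator $\mathcal C$ has a real-analytic kernel.

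**(C2)** $g(y)=g_0(y)+\rho(\zeta(y))g_1(y)$. The maps $g_0,g_1:\mathbb R^N\to\mathbb R^{N'}$, $\zeta:\mathbb R^N\to\mathbb R$ and $f$ are real-analytic. The function $\rho:\mathbb R\to\mathbb R$ is locally Lipschitz, and is real-analytic outside a closed set $S$.

The identity satisfies (C1), so periodic Fredholm equations with a term $|v|$ are included. The set $S$ may contain intervals.

We seek $v$ in the form $w\circ\varphi^{-1}$ and keep the argument of $\rho$ fixed wherever $\rho$ is rough. A *frame* is a pair $z_0,\chi\in C^\infty(\mathbb T)$ such that

$$\chi\ge0,\qquad \chi>0\ \text{ on }\{\nabla z_0=0\},\qquad z_0(\operatorname{supp}\chi)\cap S=\emptyset .$$

Such a $\chi$ exists exactly when no critical value of $z_0$ lies in $S$.

A *configuration* is a triple $c=(w,\varphi,\xi)$ of Lipschitz maps, where $w$ is $\mathbb R^N$-valued, $\xi$ is scalar, and $\varphi$ is a bi-Lipschitz homeomorphism of $\mathbb T$ with $\varphi-\mathrm{id}$ periodic and $\det\varphi'>0$. Put

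$$z=z_0+\chi\xi,\qquad \mathcal K_\varphi a=(\mathcal K(a\circ\varphi^{-1}))\circ\varphi,$$

$$\mathcal E(c)=\Big(w+\mathcal K_\varphi\big[g_0(w)+\rho(z)g_1(w)\big]-f\circ\varphi,\ \ \zeta(w)-z\Big).\tag{3}$$

If $\mathcal E(c)=0$, then $w\circ\varphi^{-1}$ is a Lipschitz solution of (2).

**Algorithm 1.1** (Inexact Newton-like method with moving level sets). Choose a frame, a smooth vector field $V$, a configuration $c_0$ and $\eta\ge0$. For $x=(u,\psi)$ set

$$\iota x=(u,V\psi,-\psi),\qquad E(x)=\mathcal E(c_0+\iota x).$$

Starting from $x_0=0$, compute

$$x_{n+1}=x_n+s_n,\qquad E'(x_n)s_n=-E(x_n)+r_n,\tag{4}$$

subject to the residual control

$$\|E'(0)^{-1}r_n\|\le\eta\,\|E'(0)^{-1}E(x_n)\|^2.\tag{5}$$

Writing $c_0+\iota x_n=(w_n,\varphi_n,\xi_n)$, the approximate solution is $v_n=w_n\circ\varphi_n^{-1}$.

Our aim is to construct one Banach space on which $E$ is analytic and $E'$ is invertible without loss of derivatives. This gives an α-test (Theorem 3.3) and local quadratic convergence at every nondegenerate transversal solution (Theorem 4.5). To our knowledge, no such result was available for this class, even for $\rho(z)=|z|$.

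Several of the tools come from other subjects. Fixing an interface by a change of variables is classical [14,15] and underlies shape-Newton methods [16]. Level-set coordinates are used in [17] to treat a discontinuous lower-order nonlinearity. Analytic dependence of singular integrals on a change of variables goes back to Coifman and Meyer [18]. Our linear estimates follow the ideas of laminate and striated regularity [19,20]. We also use Alinhac's good unknown [21] and Angenent's parameter trick [22]. The main new step is Proposition 4.4, where the rough terms of the linearized equation cancel.

Section 2 contains preliminary lemmas. Section 3 gives the semilocal analysis. Section 4 treats transversal solutions and ends with examples.

## 2. Preliminaries

The first lemma is a version of the α-theorem of [5] with simpler constants.

**Lemma 2.1.** *Let $X$ be a real Banach space with complexification $X_{\mathbb C}$. Let $E$ map the ball $\|x\|<R$ of $X_{\mathbb C}$ holomorphically into $X_{\mathbb C}$, with $\|E\|\le C_0$ and $E$ real on $X$. Suppose that $A=E'(0)$ is invertible and $\|A^{-1}\|\le\Lambda$. Put*

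$$\beta=\|A^{-1}E(0)\|,\qquad \gamma=\frac3R\max\Big\{1,\frac{3\Lambda C_0}R\Big\}.$$

*Then $\|A^{-1}E^{(j)}(0)\|\le j!\,\gamma^{j-1}$ for $j\ge2$. If $\theta:=(4\gamma+\eta)\beta\le1/8$, the iteration (4), (5) is well defined and converges to a zero $x^*$, with*

$$\|x_n-x^*\|\le2\theta^{2^n-1}\beta.\tag{6}$$

**Proof.** Cauchy's estimate and polarization give $\|E^{(j)}(0)\|\le j!\,C_0(3/R)^j$, which proves the first claim. Summing the Taylor series for $\|x\|\le1/(10\gamma)$, we obtain

$$\|A^{-1}E'(x)-I\|\le\tfrac14,\qquad \|A^{-1}E''(x)\|\le3\gamma.$$

Let $\beta_n=\|A^{-1}E(x_n)\|$. Inductively, $\eta\beta_n\le1/8$ and

$$\|s_n\|\le\tfrac43\cdot\tfrac98\beta_n=\tfrac32\beta_n,\qquad \beta_{n+1}\le\eta\beta_n^2+\tfrac32\gamma\|s_n\|^2\le(\eta+4\gamma)\beta_n^2 .$$

Thus $\beta_n\le\theta^{2^n-1}\beta$. The steps have total length at most $2\beta\le1/(16\gamma)$, which closes the induction. Summing from $n$ onwards gives (6). □

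Fix a frame and let $U=\{\nabla z_0\ne0\}$. Let $\mathcal Z$ be the family of smooth vector fields

$$Z_{ij}=(\partial_iz_0)\partial_j-(\partial_jz_0)\partial_i,\qquad \chi\partial_j\qquad(1\le i,j\le m).$$

They span the directions tangent to the level sets of $z_0$ on $U$, and all directions on $\{\chi>0\}$. We write $Z^\alpha$ for a product of $|\alpha|$ of them, acting on distributions. Define, with the natural norms,

$$\mathcal H^j=\{a:\ Z^\alpha a\in L^2\text{ for }|\alpha|\le j\},$$

$$\mathcal A_i=\{a\in\mathcal H^{2m+2+i}:\ Z^\alpha a\in L^\infty\text{ for }|\alpha|\le m+1+i\}\quad(i=0,1),$$

$$\mathcal B=\{a\in\mathcal A_0:\ \nabla a\in\mathcal A_0\}.$$

Then $\mathcal B\subset\mathcal A_1\cap W^{1,\infty}$. **Algorithm 1.1 is considered in $X=\mathcal B^{N+1}$**, and distances between configurations are measured in $\mathcal B$.

Let $\mathcal A_\infty$ consist of the functions with all $Z^\alpha a$ bounded, and let $\mathcal B_\infty=\{a\in\mathcal A_\infty:\nabla a\in\mathcal A_\infty\}$. Each $Z\in\mathcal Z$ preserves $\mathcal B_\infty$, because $[\partial_i,Z]$ is a smooth vector field. A configuration is *regular* if $\xi=0$ and $w,\ \varphi-\mathrm{id}\in\mathcal B_\infty$.

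We fix $\omega_0\in C_c^\infty(U)$ equal to $1$ near the compact set $\{\chi=0\}$. Then

$$(1-\omega_0)\partial_j\ \text{ is a smooth multiple of }\ \chi\partial_j.\tag{7}$$

We also fix a complex neighbourhood $W$ of $z_0(\operatorname{supp}\chi)$ on which $\rho$ has a bounded holomorphic extension, and put

$$\|\rho\|_*=\sup_W|\rho|+\|\rho\|_{W^{1,\infty}(z_0(\mathbb T))}.$$

By Friedrichs' lemma, if $a,Za\in L^2$, then the mollifications $a_\varepsilon$ satisfy $Za_\varepsilon\to Za$ in $L^2$. This justifies the product and chain rules below, and shows that smooth functions are dense in $\mathcal H^1$.

**Lemma 2.2.**

(a) *$\mathcal A_0$ and $\mathcal B$ are Banach algebras, up to equivalent norms. Smooth functions of real elements of $\mathcal A_0$, $\mathcal B$, $\mathcal A_\infty$ or $\mathcal B_\infty$ lie in the same space.*

(b) *Let $a\in\mathcal B$ be real, and let $\Phi$ be bounded and holomorphic on a fixed complex neighbourhood of its range. Then $b\mapsto\Phi(a+b)\in\mathcal B$ is holomorphic and bounded by $C\sup|\Phi|$ on a ball independent of $\Phi$. The same holds for periodic $\Phi$ and $a\in\mathrm{id}+\mathcal B$.*

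(c) *We have $\rho(z_0)\in\mathcal B_\infty$ and $\rho'(z_0)\in\mathcal A_\infty$. The map $\xi\mapsto\rho(z_0+\chi\xi)\in\mathcal B$ is holomorphic and bounded by $C\|\rho\|_*$ on a ball independent of $\rho$.*

(d) *If $a,\nabla a\in\mathcal H^{j+m}$, then $Z^\alpha a\in L^\infty$ for $|\alpha|\le j$, with the corresponding estimate.*

**Proof.** (a) In a product of derivatives $Z^\alpha$ of total order at most $2m+2$, at most one factor has order above $m+1$. All other factors are bounded. The product and chain rules now give the assertions, together with $\|\Phi(a)\|_{\mathcal B}\le C_a\|\Phi\|_{C^{2m+3}}$.

(b) By this bound and Cauchy's estimates, $\|(\partial^\mu\Phi)(a)/\mu!\|_{\mathcal B}\le C^{|\mu|+1}\sup|\Phi|$. Hence the Taylor series converges in $\mathcal B$ for small $b$.

(c) The functions $\rho(z_0)$ and $\rho'(z_0)$ are smooth near $\operatorname{supp}\chi$. Outside $\operatorname{supp}\chi$, $z_0$ is a submersion and every field of $\mathcal Z$ annihilates bounded measurable functions of $z_0$. Since $\nabla\rho(z_0)=\rho'(z_0)\nabla z_0$, the first claim follows. For the second, use

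$$\rho(z_0+\chi\xi)=\rho(z_0)+\sum_{j\ge1}\frac{\chi^j\rho^{(j)}(z_0)}{j!}\,\xi^j .$$

The $j$th coefficient is smooth and has norm at most $C^j\|\rho\|_*$.

(d) Near each point there are smooth coordinates in which $\partial_1,\dots,\partial_{m-1}$ are smooth combinations of fields of $\mathcal Z$. On $U$, take $z_0$ as the last coordinate; where $\chi>0$, any coordinates will do. For compactly supported $a$ we have $\|a\|_\infty\le\|\partial_1\cdots\partial_ma\|_{L^1}$. A partition of unity gives the case $j=0$. In general, apply this case to $Z^\alpha a$, whose gradient is a smooth combination of terms $Z^{\alpha'}\partial_ia$ with $|\alpha'|\le|\alpha|$. □

Let $\mathcal S_0=B(L^2)$. Let $\mathcal S_{j+1}$ consist of those $T\in B(L^2)$ such that, for each $Z\in\mathcal Z$, $T$ preserves $\operatorname{dom}Z=\{a\in L^2:Za\in L^2\}$ and $[Z,T]$ agrees there with an element of $\mathcal S_j$. Put $\mathcal S=\bigcap_j\mathcal S_j$.

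**Lemma 2.3.** *$\mathcal S$ is an algebra of operators bounded on every $\mathcal H^j$. It contains $k(D)$ and the multiplications by elements of $\mathcal A_\infty$. If $T\in\mathcal S$ is invertible on $L^2$, then $T^{-1}\in\mathcal S$.*

**Proof.** The first assertion and the claim about multiplications follow by induction from Leibniz' rule. The operator $k(D)$ is pseudodifferential of order zero, and so are its iterated commutators with smooth vector fields.

Let $U_\tau$ denote composition with the flow of $Z$. It is a strongly continuous group on $L^2$ with generator $Z$, and

$$[U_\tau,T]=\int_0^\tau U_\sigma[Z,T]U_{\tau-\sigma}\,d\sigma .$$

Hence $[U_\tau,T]$ and $[U_\tau,T^{-1}]$ have norm $O(\tau)$. For $a\in\operatorname{dom}Z$ this gives $\|(U_\tau-I)T^{-1}a\|_2=O(\tau)$, so $T^{-1}a\in\operatorname{dom}Z$. Now use $[Z,T^{-1}]=-T^{-1}[Z,T]T^{-1}$ and induction. □

For a given $\varphi$, write $D_ja=(\partial_j(a\circ\varphi^{-1}))\circ\varphi$ and $D_Y=\sum_jY_jD_j$.

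**Lemma 2.4.** *Let $a_\tau$ and $\varphi_\tau$ be differentiable at $\tau=0$ in $W^{1,\infty}$, with derivatives $\dot a$ and $Y$, and let $\varphi_0$ be a bi-Lipschitz homeomorphism. Then, in $L^2$,*

$$\frac d{d\tau}\Big|_{0}a_\tau\circ\varphi_\tau^{-1}=(\dot a-D_Ya_0)\circ\varphi_0^{-1}.$$

**Proof.** Let $a_0$ and $\varphi_0$ be differentiable at $t$, and put $t_\tau=\varphi_\tau^{-1}(\varphi_0(t))$. Then $t_\tau=t-\tau\varphi_0'(t)^{-1}Y(t)+o(\tau)$. This gives the formula almost everywhere. The difference quotients are uniformly bounded, so dominated convergence applies. □

## 3. Semilocal convergence analysis of Algorithm 1.1

Let $\varphi$ belong to a regular configuration. Then $J=\det\varphi'$, $1/J$ and $\varphi'^{-1}$ lie in $\mathcal A_\infty$. On $U$ define the unit normal

$$\nu=\frac{Dz_0}{|Dz_0|},\qquad Dz_0=(D_1z_0,\dots,D_mz_0).$$

In local coordinates with last coordinate $z_0$, this is, up to a fixed sign, the normalized exterior product of $\partial_1\varphi,\dots,\partial_{m-1}\varphi$. Only tangential derivatives of $\varphi$ occur, so $\nu$ is locally in $\mathcal B_\infty$ on $U$.

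The next lemma shows that $\mathcal K_\varphi$ differs from multiplication by $k(\nu)$ by an operator that gains a normal derivative.

**Lemma 3.1.** *For $\omega\in C_c^\infty(U)$ put $\Delta_\omega a=\omega\,(\mathcal K_\varphi a-k(\nu)a)$. Then:*

(a) *$\mathcal K_\varphi\in\mathcal S$;*

(b) *$\Delta_\omega$ and $\nabla\Delta_\omega$ are bounded from $\mathcal H^{j+1}$ to $\mathcal H^j$ for every $j\ge0$;*

(c) *$\mathcal K_\varphi$ is bounded on $\mathcal A_0$ and on $\mathcal A_1$;*

(d) *$\Delta_\omega$ is bounded from $\mathcal A_1$ to $\mathcal B$.*

**Proof.** *Step I. The projection $P=\nabla\Delta^{-1}\operatorname{div}$, for which $k(\nu)=\nu\nu^T$.*

Let $A=J\varphi'^{-1}\varphi'^{-T}$. Let $Q_AF$ be the gradient of the periodic weak solution of $\operatorname{div}(A\nabla u)=\operatorname{div}F$. Changing variables in the weak formulation gives

$$P_\varphi=\varphi'^{-T}Q_A\,J\varphi'^{-1},\qquad Q_A=(PAP+I-P)^{-1}P.\tag{8}$$

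The inverse exists because $A$ is uniformly positive definite. Lemma 2.3 gives (a).

On $U$, put $L_j=D_j-\nu_jD_\nu$. Since $L_jz_0=0$, this field is a combination of the $Z_{il}$ with coefficients locally in $\mathcal A_\infty$. Let $F$ be smooth and $p=P_\varphi F$. Then $p\in H^1$ and, summing over repeated indices,

$$D_ip_j=D_jp_i,\qquad D_ip_i=D_iF_i .$$

These two identities give, respectively,

$$D_\nu p_j=\nu_iL_jp_i+\nu_j\nu_iD_\nu p_i,\qquad \nu_iD_\nu p_i=\nu_iD_\nu F_i+L_i(F_i-p_i).$$

Therefore $e=p-\nu\nu^TF$ satisfies

$$D_\nu e_j=\nu_iL_jp_i+\nu_jL_i(F_i-p_i)-F_i\,D_\nu(\nu_i\nu_j).$$

The derivatives $L_ie$ also contain only tangential derivatives of $F$ and $p$. Hence

$$\nabla(\omega e)=c\,F+c'p+\sum_{Z\in\mathcal Z}(c_Z\,ZF+c_Z'\,Zp)\tag{9}$$

with coefficients in $\mathcal A_\infty$. By density and (a), this holds for all $F\in\mathcal H^1$. This proves (b).

For (c), let $F\in\mathcal A_i$ and write

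$$p=\omega_0\nu\nu^TF+\omega_0e+(1-\omega_0)p.$$

The first term is in $\mathcal A_i$. By (a), (b) and (7), the other two lie in $\mathcal H^{2m+2+i}$ and have gradients in $\mathcal H^{2m+1+i}$. Lemma 2.2(d) puts them in $\mathcal A_i$. Finally, (c) and (9) give (d).

*Step II. General $\mathcal K$.*

Since $k$ is even, $k(D)$ is a sum of products of entries of $P$, with constant matrix coefficients. Suppose that two scalar operators $T,T'$ satisfy (a)–(d), with multipliers $\sigma,\sigma'$ locally in $\mathcal B_\infty$ in place of $k(\nu)$. Then so does $TT'$, because

$$\omega(TT'-\sigma\sigma')=\omega(T-\sigma)T'+\sigma\,\omega(T'-\sigma').$$

If $\kappa$ is the kernel of $\mathcal C$, then $\mathcal C_\varphi$ has kernel $\kappa(\varphi(t),\varphi(t'))J(t')$. All its $\mathcal Z$-derivatives in both variables are bounded, so $\mathcal C_\varphi\in\mathcal S$. Moreover, $\mathcal C_\varphi$ maps $L^2$ continuously into $\mathcal B_\infty$. This completes the proof. □

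**Proposition 3.2.** *Let $\bar c=(\bar w,\bar\varphi,0)$ be a regular configuration. There are $R,C_0>0$, depending on $\rho$ only through $W$, such that $\mathcal E$ extends holomorphically, with values in $X_{\mathbb C}$, to the complex ball $\|c-\bar c\|_{\mathcal B}<R$, and*

$$\|\mathcal E(c)\|\le C_0(1+\|\rho\|_*).$$

*The real points of this ball are configurations with uniform bi-Lipschitz bounds. On them, $\varphi\mapsto\mathcal K_\varphi$ is continuous into $B(L^2)$.*

**Proof.** Small Lipschitz perturbations of $\bar\varphi$ are uniformly bi-Lipschitz homeomorphisms. The maps $\varphi\mapsto\varphi'^{-1},J,A$ are holomorphic into $\mathcal A_0$ near $\bar\varphi$. Let $\bar A$ be the value of $A$ at $\bar\varphi$. By (8) and Lemma 3.1(c), $Q_{\bar A}\in B(\mathcal A_0)$. The identity

$$Q_A=\big(I+Q_{\bar A}(A-\bar A)\big)^{-1}Q_{\bar A}$$

then shows that $P_\varphi$ is holomorphic in $\varphi$, with values in $B(\mathcal A_0)$ and in $B(L^2)$.

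Since $P$ commutes with derivatives, for real $\varphi$ and $F\in\mathcal B$ we have

$$\partial_i(P_\varphi F)=\sum_j(\partial_i\varphi_j)\,P_\varphi(D_jF).$$

The right side is holomorphic in $\varphi$ as an operator from $\mathcal B$ to $\mathcal A_0$. The identity therefore persists for complex $\varphi$, and $P_\varphi$ is holomorphic with values in $B(\mathcal B)$. Taking products gives the same for $k(D)_\varphi$. For $\mathcal C_\varphi$, expand $\kappa$ about $(\bar\varphi(t),\bar\varphi(t'))$ as in Lemma 2.2(b).

The remaining terms of (3) are covered by Lemma 2.2(a)–(c). The function $\rho$ enters only through the factor $\rho(z)$, which gives the stated bound. □

**Theorem 3.3.** *Assume (C1) and (C2). Let $c_0$ be a regular configuration and $V$ a smooth vector field. There are $R,C_0,C>0$, depending on $\rho$ only through $W$, with the following property. Suppose that $E'(0)$ is invertible on $X$, and put*

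$$\beta=\|E'(0)^{-1}E(0)\|,\qquad \gamma=\frac3R\max\Big\{1,\ \frac{3C_0(1+\|\rho\|_*)\|E'(0)^{-1}\|}{R}\Big\}.$$

*Then $\gamma$ bounds Smale's invariant $\sup_{j\ge2}\|E'(0)^{-1}E^{(j)}(0)/j!\|^{1/(j-1)}$. If*

$$\theta=(4\gamma+\eta)\beta\le\tfrac18,\tag{10}$$

*then Algorithm 1.1 is well defined, (6) holds, and (2) has a Lipschitz solution $v^*$ with*

$$\|v_n-v^*\|_\infty\le C\,\theta^{2^n-1}\beta .$$

**Proof.** Apply Proposition 3.2 at $c_0$, divide its radius by $\|\iota\|$, and use Lemma 2.1. Let $(w^*,\varphi^*,\xi^*)$ be the limiting configuration and $v^*=w^*\circ(\varphi^*)^{-1}$. Evaluating $v_n-v^*$ at $\varphi_n(t)$ gives

$$\|v_n-v^*\|_\infty\le\|w_n-w^*\|_\infty+\operatorname{Lip}(v^*)\,\|\varphi_n-\varphi^*\|_\infty.\tag{11}$$

The estimate now follows from (6). □

For a weak nonlinearity, the only geometric hypothesis concerns $f$.

**Corollary 3.4.** *Suppose that no critical value of $\zeta(f)$ lies in $S$. Take $z_0=\zeta(f)$, $V=\nabla z_0$ and $c_0=(f,\mathrm{id},0)$. There are $\varepsilon_0,C>0$, depending on $\rho$ only through $W$, such that for $\varepsilon=|\lambda|(1+\|\rho\|_*)\le\varepsilon_0$, Algorithm 1.1 converges to a solution $v^*$ of $v+\lambda\mathcal Kg(v)=f$, and*

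$$\|v_n-v^*\|_\infty\le(C\varepsilon)^{2^n}.$$

**Proof.** Write $E=E_0+\lambda E_1$, where both maps satisfy the bound of Proposition 3.2. We have $E_0(0)=0$ and

$$E_0'(0)(u,\psi)=\big(u-\psi D_Vf,\ \zeta'(f)u+\chi\psi\big).$$

This is multiplication by a smooth matrix with determinant $\chi+|\nabla z_0|^2>0$. For small $\varepsilon$, the inverse of $E'(0)$ is therefore uniformly bounded and $\beta=O(\varepsilon)$. Hence (10) holds. □

## 4. Convergence analysis of Algorithm 1.1 at transversal solutions

We now drop the smallness of the nonlinearity.

**Definition 4.1.** A solution $v^*$ of (2) is *transversal* if, for some frame, there is a regular configuration $c^*=(w,\varphi,0)$ with

$$v^*=w\circ\varphi^{-1},\qquad\zeta(w)=z_0.$$

It is *nondegenerate* if $I+\mathcal Kg'(v^*)$ is invertible on $L^2$. A smooth field $V$ is *admissible* if

$$d:=\chi+D_Vz_0\ge\text{const}>0\quad\text{a.e.}$$

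Here $g'(v^*)$ exists almost everywhere, because $z_0$ is a submersion near $z_0^{-1}(S)$. Admissible fields always exist: multiply a smooth uniform approximation of $\nu$ by $\omega_0$. Remark 4.8 shows that Definition 4.1 covers classical solutions with a smooth interface that is crossed with nonzero slope.

For a real configuration near $c^*$, put

$$G_0=g_0'(w)+\rho(z)g_1'(w),\qquad b=\rho'(z)g_1(w),$$

$$G=G_0+b\,\zeta'(w),\qquad T=I+\mathcal K_\varphi G.$$

At $c^*$ we have $G_0,\chi b\in\mathcal B_\infty$ and $b,G\in\mathcal A_\infty$. Nondegeneracy means that $T$ is invertible on $L^2$ there.

**Lemma 4.2.** *Let $c$ be a real zero of $\mathcal E$ near $c^*$. Write $\mathcal E'(c)(u,Y,\dot\xi)=(f_1,f_2)$ and $h=u-D_Yw$. Then*

$$f_2=\zeta'(w)u-\chi\dot\xi,\qquad f_1=h+\mathcal K_\varphi(Gh-bf_2).\tag{12}$$

**Proof.** The first formula is immediate. Let $\Gamma=g_0(w)+\rho(z)g_1(w)$. Since $z=\zeta(w)$ at $c$, the variation of $\Gamma$ satisfies

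$$\dot\Gamma-D_Y\Gamma=G_0h+b(\chi\dot\xi-D_Yz)=Gh-bf_2 .$$

The first component of (3) obeys

$$\mathcal E_1\circ\varphi^{-1}=w\circ\varphi^{-1}+\mathcal K(\Gamma\circ\varphi^{-1})-f.$$

Differentiate this identity by Lemma 2.4 and use $\mathcal E_1(c)=0$. □

In the next two results, $v^*$ is transversal and nondegenerate, and all coefficients are evaluated at $c^*$.

**Lemma 4.3.** *The matrix $M=I+k(\nu)G$ has an essentially bounded inverse on $U$, and $T^{-1}$ maps $\mathcal A_1$ into itself.*

**Proof.** Let $a\in C_c^\infty(U;\mathbb C^N)$. Choose a smooth $\chi_1\ge0$ that is supported in $\{\chi>0\}$, positive on $\{\nabla z_0=0\}$ and zero near $\operatorname{supp}a$. Then $(z_0,\chi_1)$ is a frame. Since $\chi_1$ is a smooth multiple of $\chi$, the configuration $c^*$ is regular for this frame too.

The functions $a_\lambda=e^{i\lambda z_0}a$ are bounded in the space $\mathcal H^1$ of the new frame, and tend weakly to zero in $L^2$ as $\lambda\to\infty$. By Lemma 3.1(a),(b) and (7) for that frame, $Ta_\lambda-Ma_\lambda$ is bounded in $H^1(\mathbb T)$. It tends weakly to zero, hence strongly in $L^2$ by Rellich's theorem. Consequently

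$$\|a\|_2\le\|T^{-1}\|\lim_{\lambda\to\infty}\|Ta_\lambda\|_2=\|T^{-1}\|\,\|Ma\|_2 .$$

As $a$ is arbitrary, $|M^{-1}|\le\|T^{-1}\|$ almost everywhere on $U$. In the original frame, $M^{-1}$ is therefore locally in $\mathcal A_\infty$.

Now let $h\in L^2$ and $Th\in\mathcal A_1$. Lemmas 2.3 and 3.1(a) give $h\in\mathcal H^{2m+3}$. By Lemma 3.1(b), (7) and Lemma 2.2(d), the functions $\Delta_{\omega_0}(Gh)$ and $(1-\omega_0)h$ have bounded $\mathcal Z$-derivatives up to order $m+2$. The same is then true of

$$\omega_0h=M^{-1}\big(\omega_0Th-\Delta_{\omega_0}(Gh)\big).$$

Thus $h\in\mathcal A_1$. □

The function $h$ in (12) is in general discontinuous. We show that the unknowns $u$ and $\psi$ of the algorithm are nevertheless Lipschitz.

**Proposition 4.4.** *If $V$ is admissible, then $\mathcal E'(c^*)\iota$ is an isomorphism of $X$.*

**Proof.** *Step I. Solution in $\mathcal A_1$.*

Put $q=D_Vw\in\mathcal A_\infty$, so that $\zeta'(w)q=d-\chi$. By (12), the equation $\mathcal E'(c^*)\iota(u,\psi)=(f_1,f_2)$ is equivalent to

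$$Th=f_1+\mathcal K_\varphi(bf_2),\qquad \psi=\frac{f_2-\zeta'(w)h}{d},\qquad u=h+\psi q.\tag{13}$$

This proves injectivity. Given $(f_1,f_2)\in X$, Lemmas 3.1(c) and 4.3 show that (13) defines $h,\psi,u\in\mathcal A_1$. By (7), $(1-\omega_0)(u,\psi)\in\mathcal B$. It remains to show that $(u,\psi)$ is locally in $\mathcal B$ on $U$.

*Step II. Two combinations that are locally in $\mathcal B$.*

Apply (12) to the direction $(0,V,0)$. It gives

$$Tq=-\mathcal E_1'(c^*)(0,V,0),$$

which belongs to $\mathcal B$ by Proposition 3.2. For every $\omega\in C_c^\infty(U)$, Lemma 3.1(d) now yields

$$\omega Mq=\omega Tq-\Delta_\omega(Gq)\in\mathcal B.\tag{14}$$

Since $Gh-bf_2\in\mathcal A_1$, the same lemma and (13) yield

$$\omega\big(Mh-k(\nu)bf_2\big)=\omega f_1-\Delta_\omega(Gh-bf_2)\in\mathcal B.\tag{15}$$

*Step III. Cancellation of the rough coefficients.*

From (13) we have $\zeta'(w)u+\chi\psi=f_2$. Hence $Gu-bf_2=G_0u-\chi b\psi$. Substituting $h=u-\psi q$, we obtain on $U$

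$$\begin{pmatrix}I+k(\nu)G_0&-Mq-k(\nu)\chi b\\ \zeta'(w)&\chi\end{pmatrix}\begin{pmatrix}u\\ \psi\end{pmatrix}=\begin{pmatrix}Mh-k(\nu)bf_2\\ f_2\end{pmatrix}.\tag{16}$$

By (14), the entries of the matrix are locally in $\mathcal B$. By (15), so is the right side.

At almost every point, (16) is an algebraic identity for arbitrary $(u,\psi)\in\mathbb R^{N+1}$, with $h=u-\psi q$ and $f_2=\zeta'(w)h+d\psi$. From its right side one recovers $f_2$, then $h$ by Lemma 4.3, then $\psi$ and $u$, all with uniform bounds. The determinant of the matrix is therefore bounded away from zero. By Cramer's rule and Lemma 2.2(a), its inverse is locally in $\mathcal B$.

Thus $(u,\psi)\in X$, and the operator is surjective. Its inverse is bounded by the open mapping theorem. □

**Theorem 4.5.** *Assume (C1) and (C2). Let $v^*$ be a nondegenerate transversal solution of (2), with configuration $c^*$. Let $V$ be admissible and $\eta\ge0$. There are $\varepsilon_0,C>0$, with $C\varepsilon_0<1$, such that the following holds for every real $c_0$ with $\varepsilon=\|c_0-c^*\|_{\mathcal B}\le\varepsilon_0$. The map $E$ satisfies the α-test of Lemma 2.1, Algorithm 1.1 is well defined, and*

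$$\|v_n-v^*\|_\infty\le(C\varepsilon)^{2^n},\qquad n\ge0 .$$

*The iterates $x_n$ converge in $X$ at the same rate.*

**Proof.** Apply Proposition 3.2 at $c^*$. For small $\varepsilon$, the map $E$ is holomorphic and uniformly bounded on a fixed ball. By Proposition 4.4, $E'(0)=\mathcal E'(c_0)\iota$ has a uniformly bounded inverse. Since $\mathcal E(c^*)=0$, we have $\beta=O(\varepsilon)$. Lemma 2.1 and (11) give convergence, at the stated rate, to some solution of (2).

We show that this solution is $v^*$. By the implicit function theorem, $\mathcal E(c+\iota x)=0$ has a unique small solution $x(c)$, analytic in $c$ near $c^*$. The limit of the iteration has norm at most $2\beta$, so it equals $x(c_0)$.

For $0\le\tau\le1$, let $c_\tau=c^*+\tau(c_0-c^*)$. The configurations

$$(w_\tau,\varphi_\tau,\xi_\tau)=c_\tau+\iota x(c_\tau)$$

are zeros of $\mathcal E$. Differentiating and using Lemma 4.2 gives

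$$T_\tau h_\tau=0,\qquad h_\tau=\dot w_\tau-D_{\dot\varphi_\tau}w_\tau .$$

The coefficient $G$ depends continuously on the configuration in $L^\infty$, because $z=z_0$ outside $\operatorname{supp}\chi$. By the last assertion of Proposition 3.2, $T_\tau$ is close to $T$ in $B(L^2)$, hence invertible. Thus $h_\tau=0$. By Lemma 2.4, $w_\tau\circ\varphi_\tau^{-1}$ does not depend on $\tau$, and at $\tau=0$ it equals $v^*$. □

The next corollary treats the contraction setting of [6].

**Corollary 4.6.** *If $\|\mathcal K\|_{B(L^2)}\operatorname{Lip}(g)<1$, then (2) has a unique solution in $L^2$. If this solution is transversal, the conclusions of Theorem 4.5 hold.*

**Proof.** The contraction principle gives the solution, and a Neumann series gives nondegeneracy. □

**Corollary 4.7.** *Under the hypotheses of Theorem 4.5, every nonempty level set $\{\zeta(v^*)=\sigma\}$ with $\sigma\in S$ is a real-analytic hypersurface.*

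**Proof.** The level set is the topological hypersurface $\varphi(\{z_0=\sigma\})$. Fix $t$ with $z_0(t)=\sigma$. Then $\chi=0$ near $t$, and so $V(t)\ne0$.

For small $a\in\mathbb R^m$, write $x(w,\varphi+a,0)=(u_a,\psi_a)$. By the preceding proof, the point

$$\varphi(t)+a+V(t)\psi_a(t)$$

lies in the level set and depends analytically on $a$. Restricting to $a\perp V(t)$ gives an analytic graph inside the level set. By invariance of domain, the two coincide near $\varphi(t)$. □

**Remark 4.8.** The following solutions are transversal.

(a) *Piecewise smooth solutions.* Let $S$ be finite and let $\Sigma=\{\zeta(v^*)\in S\}$ be a smooth hypersurface. Suppose that $v^*$ is continuous, smooth off $\Sigma$, and smooth up to $\Sigma$ from each side. Suppose also that the two one-sided derivatives of $\zeta(v^*)$ across $\Sigma$ are nonzero and have the same sign.

In a thin collar of $\Sigma$, replace $\zeta(v^*)$ by a smooth $z_0$ that agrees with it on $\Sigma$ and near the ends of the collar, and has nonzero derivative along the collar lines. Define $\varphi$ along these lines by $\zeta(v^*\circ\varphi)=z_0$, and as the identity elsewhere. Then $\varphi$ and $v^*\circ\varphi$ are continuous and piecewise smooth. The fields of $\mathcal Z$ are tangent to $\Sigma$, so the configuration is regular.

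(b) *Rough layered solutions.* Let $N=1$, $\zeta(y)=y$ and $v^*=\Theta(p(t_1))$. Here $p$ is analytic and nonconstant, $\Theta$ is bi-Lipschitz, and $\Theta^{-1}$ is analytic off $S$. Suppose that $\Theta$ maps no critical value of $p$ into $S$. The same construction applies on each interval between critical points of $p$. In this case $S$ may contain intervals.

The α-test is stable under perturbations of $f$ that are small on a fixed complex neighbourhood of $\mathbb T$. Hence the algorithm also converges quadratically for all data near those of a nondegenerate solution of either type.

**Example 4.9** (Lipschitz material laws). Let $A(y)=\mu(|y|^2)y$ be strongly monotone and Lipschitz, with $\mu$ locally Lipschitz and analytic off $S$. Consider

$$\operatorname{div}A(\bar y+\nabla u)=\operatorname{div}F$$

for periodic $u$, with $\bar y\in\mathbb R^m$ and $F$ analytic. For $v=\bar y+\nabla u$ and $\tau>0$, this is equivalent to

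$$v+P\big(\tau A(v)-v\big)=\bar y+\tau PF.$$

Conditions (C1) and (C2) hold, and $\operatorname{Lip}(\tau A-\mathrm{id})<1$ for small $\tau$. Corollary 4.6 gives local quadratic convergence whenever the solution is transversal. This includes the antiplane elastoplastic law with hardening,

$$A(y)=y-\delta\,(1-|y|^{-1})_+\,y,\qquad0<\delta<1.$$

**Example 4.10** (A Bellman equation). Let $B$ be a symmetric matrix of spectral norm less than $1$, and let $F$ be analytic. Consider the problem of finding a periodic $u$ and a constant $\bar F$ with

$$\max\big\{(I+B):\nabla^2u,\ (I-B):\nabla^2u\big\}=F-\bar F .$$

With $k(\nu)=\nu\cdot B\nu$ and $v=B:\nabla^2u$, it becomes

$$v+k(D)|v|=k(D)F.$$

Since $\|k(D)\|_{B(L^2)}<1$, Corollary 4.6 applies whenever the solution is transversal. The same is true if $|v|$ is replaced by any $1$-Lipschitz $\rho(v)$ as in (C2).

**Example 4.11** (The ordinary Newton method fails). On the circle, consider

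$$v+\rho(v)=\sin t,\qquad \rho(y)=-\tfrac12\,y\sin(\ln|y|),\quad\rho(0)=0 .$$

Here $S=\{0\}$ and $\operatorname{Lip}\rho=1/\sqrt2$. The solution is transversal by Remark 4.8(b), so Algorithm 1.1 converges locally quadratically.

At $y=\pm e^{-2\pi j}$ we have $\rho(y)=0$ and $\rho'(y)=-1/2$. Start the ordinary Newton method from $v^*+e^{-2\pi j}$. Its $n$th iterate is continuous at $t=0$ and takes the value $(-1)^ne^{-2\pi j}$ there, whereas $v^*(0)=0$. It therefore fails to converge in $L^\infty$, although the initial error is an arbitrarily small constant.

**Example 4.12** (Critical values cannot be allowed in $S$). Let $v_a$ solve $v+\frac12|v|=1-\cos t-a$ on the circle. At $a=0$, a critical value of the solution lies at the kink. Direct integration gives

$$\int_{\mathbb T}v_a\,dt=\frac{4\pi}3(1-a)-\Big(\frac{16\sqrt2}{9}+o(1)\Big)a_+^{3/2}.$$

By the implicit function theorem, there is no reformulation near $v_0$ that is jointly analytic in its unknown and $a$, has an invertible derivative, and makes $\int v$ an analytic functional. In our formulation $\int v=\int w\det\varphi'$ is such a functional.

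## 5. Conclusions

For the equations (2), moving the level sets turns a noncompact, nondifferentiable term into an analytic one. At transversal solutions, invertibility of the linearization on $L^2$ then suffices for Smale's α-test and for quadratic convergence under the residual control (5). This gives an estimate of the kind sought in [6] without semismoothness or a smoothing operator.

The results are restricted to periodic problems with one rough scalar argument. Except in Corollary 3.4, the starting configuration must be accurate in a norm that controls first derivatives. We have not proved that transversality holds for generic data at a fixed large nonlinearity, and we have not analysed discretizations.
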